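# What Distances to the Query Reveal in High Dimensions: A Conjugate Gradient Barrier for Local Radial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local radial logistic regression (LRLR) classifies a query by regressing the training labels on their distances to it and extrapolating to distance zero. With degree $q$ it fits only $q+1$ parameters, whatever the dimension $d$. This paper asks what LRLR, or any other rule that sees only these labelled distances, can achieve when $d$ grows. For two Gaussian classes with a common covariance, we determine the limiting optimal error at every polynomial sample size $n$. If $d^q\ll n\ll d^{q+1}$, it equals the error of the linear discriminant obtained from $q$ conjugate gradient steps on Fisher's equation. An explicit formula covers the transitions $n\asymp d^q$. The lower bound holds even for rules that know the model, and it is attained by comparing $q$ cumulants of the squared distances between the classes. We also find the limiting error of LRLR itself. Degree $q$ needs $n$ of order $d^q$, degree one is optimal for $n\ll d^2$, and degree two can converge to the opposite of the Bayes classifier.

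**Keywords:** Radial regression, High-dimensional classification, Conjugate gradient, Lower bound

## 1 Introduction

Many nonparametric classifiers use a training point only through its label and its distance to the query. Examples are $k$-nearest neighbors ($k$-NN), radial kernel smoothers and multiscale $k$-NN (Okuno and Shimodaira, 2020). We call such classifiers *radial*.

Cao, Okuno, Nakagawa and Shimodaira (2021) turn this restriction into a method. Their local radial regression (LRR) and its logistic version LRLR fit a polynomial in the distance and report its value at zero. They argue that few observations should suffice, since there are only $q+1$ coefficients, against order $d^q$ for local polynomial regression. They prove an optimal rate for LRR in fixed dimension with a shrinking cutoff radius. Their application has no cutoff, and uses $192$ training points of dimension about $21$.

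In high dimensions all observed distances are nearly equal, and zero lies about $\sqrt d$ standard deviations away from them. How much about the value at zero can be read from so narrow a window, and does LRLR read it correctly? Table 1 gives the answer for Gaussian classes. There, $\Phi(-\Delta_q)$ is the error after $q$ conjugate gradient (CG) steps, and the other symbols are defined in (3) and (6).

**Table 1:** Limiting misclassification error as $n,d\to\infty$.

| Sample size | Best radial classifier | LRLR of degree $q$ |
|---|---|---|
| $d^{q-1}\ll n\ll d^q$ | $\Phi(-\Delta_{q-1})$ | $1/2$ |
| $n\sim\alpha d^q$ | $\Phi(-\Delta_{q,\alpha})$ | $\Phi(-\Delta_{q,\alpha}(p^{\rm L}))$ |
| $d^q\ll n\ll d^{q+1}$ | $\Phi(-\Delta_q)$ | $\Phi(-\Delta_{q,\infty}(p^{\rm L}))$ |

The contributions are as follows.

- **(Methodology)** Section 3.1 introduces the *radial cumulant classifier*. It evaluates a chosen polynomial discriminant from labelled distances alone.
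- **(Theory)** Section 3.3 shows that this classifier is optimal among all radial classifiers. Each factor $d$ in the sample size buys exactly one CG step. If the signal is spread over a continuous spectrum, no radial classifier reaches the Bayes error with polynomially many observations.
- **(Application)** Section 4 gives the limiting error of LRLR. Its sample size threshold is $d^q$, the order of the parameter count that it was designed to avoid.

**Organization of this paper:** Section 2 gives the setting and reviews earlier work. Sections 3 and 4 state the results, and Section 5 concludes. Appendix A prepares the proofs, which are in Appendix B.

## 2 Background

### 2.1 Problem Setting

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ and the query pair $(X_*,Y_*)$ be i.i.d. in $\mathbb R^d\times\{0,1\}$. Writing $y=2Y-1$, we assume
$$\mathbb P(Y=1)=1/2,\qquad X\mid Y\sim N(ym,\Sigma).$$
Distances are translation invariant, so the symmetric placement of the means is no restriction.

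The *radial data* are $\mathcal R_n=((r_i,Y_i))_{i\le n}$, where $r_i=\|X_i-X_*\|_2$. A *radial classifier* is any measurable $\{0,1\}$-valued function $\hat g$ of $\mathcal R_n$. It may depend on $m$ and $\Sigma$. Put
$$\mathrm{Err}(\hat g)=\mathbb P(\hat g(\mathcal R_n)\ne Y_*),\qquad \mathrm{Err}^*=\inf_{\hat g}\mathrm{Err}(\hat g).$$
The class includes all the methods named in the first two paragraphs of Section 1 except local polynomial regression, with any weights, degree or bandwidth chosen from $\mathcal R_n$.

Limits are taken as $d\to\infty$, with $n,m,\Sigma$ depending on $d$. Let $s_i$ be the eigenvalues of $\Sigma$, and let $m_i$ be the coordinates of $m$ in a corresponding orthonormal eigenbasis. We assume throughout:

- **(C-1)** All $s_i$ lie in a fixed interval $[a,b]\subset(0,\infty)$.
- **(C-2)** $d^{-1}\sum_i\delta_{s_i}\to\nu$ and $\sum_i m_i^2\delta_{s_i}\to\rho$ weakly, where $\rho$ is a nonzero finite measure.

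### 2.2 Notation

Write $\nu_j=\int s^j\,d\nu$ and
$$\omega=\tfrac32\nu_2,\qquad \Delta^2=\int s^{-1}\,d\rho=\lim m^\top\Sigma^{-1}m .$$
The standard normal density and distribution function are $\phi$ and $\Phi$, so the Bayes error tends to $\Phi(-\Delta)$. The sigmoid is $\sigma(z)=1/(1+e^{-z})$. The Hermite polynomials are $H_j(z)=\mathbb E(z+\mathrm iN)^j$ with $N\sim N(0,1)$. The set $\mathcal P_q$ consists of the real polynomials $p(s)=\sum_{j<q}p_js^j$. The size $|\cdot|$ of a support takes values in $\mathbb N\cup\{\infty\}$.

### 2.3 Local Radial Logistic Regression

Fix $q\ge1$, $\gamma\in\{1,2\}$ and $\beta\ge0$. LRLR computes
$$\hat f=\mathop{\arg\min}_{f(r)=\sum_{j=0}^q\theta_jr^{\gamma j}}\ \sum_{i=1}^n r_i^{-\beta}\{\log(1+e^{f(r_i)})-Y_if(r_i)\}\tag{1}$$
and predicts $1$ when $\hat f(0)\ge0$. The prediction is arbitrary if no unique minimizer exists. The experiments of Cao et al. use $q=2$, $\gamma=1$ and $\beta\in\{0,1\}$. Their theory for LRR uses even powers, which corresponds to $\gamma=2$.

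### 2.4 Conjugate Gradient Discriminant

The Bayes direction solves Fisher's equation $\Sigma v=m$. Started at zero, the $q$-th CG iterate maximizes $2m^\top v-v^\top\Sigma v$ over $v=p(\Sigma)m$ with $p\in\mathcal P_q$ (Hestenes and Stiefel, 1952). The linear classifier with this direction has limiting error $\Phi(-\Delta_q)$, where $\Delta_0=0$ and
$$\Delta_q^2=\max_{p\in\mathcal P_q}\int(2p-sp^2)\,d\rho=\Delta^2-\min_{p\in\mathcal P_q}\int\{1-sp(s)\}^2s^{-1}\,d\rho.\tag{2}$$
Such classifiers, equivalently partial least squares classifiers, are studied by Delaigle and Hall (2012) and by Kraus and Stefanucci (2019). Kong and Valiant (2018) use polynomial approximations of $\Sigma^{-1}$ to estimate learnability. In these works the statistician sees the covariates and chooses the polynomial restriction. Here it will be forced by the data.

### 2.5 Distance-Based Methods in High Dimensions

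Work on distance concentration mostly keeps $n$ fixed or small relative to $d$ (Hall, Marron and Neeman, 2005; Roy et al., 2022; Mo and Chen, 2023). Hall and Pham (2010) prove minimax properties of centroid classifiers. At the other extreme, Zavatone-Veth and Pehlevan (2024) use methods of statistical physics to analyze a kernel smoother on the sphere with exponentially large $n$. In dimension two, Cattaneo, Titiunik and Yu (2025) prove a minimax lower bound for estimators that use only distances to the evaluation point.

Plateaus between the scales $n\asymp d^q$ are known for kernel ridge regression (Ghorbani et al., 2021; Xiao et al., 2022; see also Donhauser, Wu and Yang, 2021). They concern particular estimators, and each new plateau adds a degree of the target function. In our problem the Bayes rule is linear, each plateau adds a power of $\Sigma$, and the bound covers every function of the radial data. We know of no earlier determination of the optimal radial error, or of the high-dimensional error of LRLR.

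## 3 Optimal Radial Classification

### 3.1 Radial Cumulant Classifier

For $l\in\{0,1\}$, let $\hat\kappa_j^{(l)}$ be the $j$-th cumulant of the empirical distribution of $\{r_i^2/2:Y_i=l\}$. Set it to zero if the class is empty. For $p\in\mathcal P_q$, define
$$\hat u_j=\frac{\hat\kappa^{(0)}_{j+1}-\hat\kappa^{(1)}_{j+1}}{2\,(j+1)!},\qquad \hat g_p=\mathbb 1\Big(\sum_{j<q}p_j\hat u_j\ge0\Big).$$
Thus $\hat g_p$ compares the mean, the variance and the higher cumulants of the squared distances to the two classes.

Its performance is described by
$$\Delta_{q,\alpha}(p)=\frac{\int p\,d\rho}{\Big(\int sp^2\,d\rho+\dfrac{\omega^q}{q!\,\alpha}\,p_{q-1}^2\Big)^{1/2}},\qquad \Delta_{q,\alpha}=\max_{p\in\mathcal P_q}\Delta_{q,\alpha}(p),\tag{3}$$
where $\alpha\in(0,\infty]$ and only $p$ with a positive denominator are admitted. Optimizing the scale of $p$ in (2) shows that $\Delta_{q,\infty}=\Delta_q$.

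### 3.2 Relation to Conjugate Gradients

This subsection gives the intuition. Fix a query $x$ and let $T=\|X-x\|_2^2/2$. A Gaussian integral gives
$$\log\mathbb E(e^{-\lambda T}\mid y)=A_x(\lambda)+yG_x(\lambda),\qquad G_x(\lambda)=\lambda\, m^\top(I+\lambda\Sigma)^{-1}x,\tag{4}$$
where $A_x$ does not depend on $y$. So $G_x(\lambda)$ is the ridge discriminant with penalty $1/\lambda$. Distance zero corresponds to $\lambda=\infty$, where $2G_x$ is the true log-odds.

The observed distances, however, probe only $|\lambda|\approx d^{-1/2}$. Near zero,
$$G_x(\lambda)=\sum_{j\ge0}(-1)^ju_j(x)\lambda^{j+1},\qquad u_j(x)=m^\top\Sigma^jx.\tag{5}$$
The coefficient $u_{q-1}(x)$ perturbs the law of one observation by about $d^{-q/2}$, so it becomes visible at $n\approx d^q$. Knowing $u_0(x),\dots,u_{q-1}(x)$ amounts to knowing the projection of $x$ onto the space searched by $q$ CG steps.

### 3.3 Optimal Error Analysis

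The function $A_x$ also carries information about $x$, and the lower bound must show that it does not help. For this we use one more condition.

- **(C-3)** $|\operatorname{supp}\nu|\ge|\operatorname{supp}\rho|$.

It holds whenever $\nu$ has infinite support, and whenever $\operatorname{supp}\rho\subset\operatorname{supp}\nu$.

**Theorem 1.** Assume (C-1)–(C-3). Let $q\ge1$, $n/d^q\to\alpha\in(0,\infty]$ and $n/d^{q+1}\to0$. Then
$$\mathrm{Err}^*\to\Phi(-\Delta_{q,\alpha}),$$
and $\hat g_p$ attains this limit for any maximizer $p$ in (3). If $n/d\to0$, then $\mathrm{Err}^*\to1/2$.

The proof is in Appendix B.1. Every polynomially bounded sequence $n$ has a subsequence covered by the theorem. The result concerns each individual model, so no prior or worst case over $(m,\Sigma)$ is involved.

**Corollary 1.** Assume (C-1)–(C-3).

1. If $|\operatorname{supp}\rho|=k<\infty$, then $\mathrm{Err}^*\to\Phi(-\Delta)$ if and only if $n/d^k\to\infty$.
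2. If $\operatorname{supp}\rho$ is infinite, then $\mathrm{Err}^*\to\Phi(-\Delta)$ if and only if $\log n/\log d\to\infty$.

By contrast, Fisher's discriminant sees the coordinates and reaches the Bayes error once $n/d\to\infty$ (see Raudys and Young, 2004).

The optimal polynomial depends on $\rho$. The next result shows that knowing $[a,b]$ is enough to attain the best worst-case exponent.

**Corollary 2.** Let $\kappa=b/a>1$ and $\varepsilon\in(0,1)$, and put
$$q_\varepsilon=\left\lceil\operatorname{arcosh}(\varepsilon^{-1/2})\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right\rceil .$$

1. If $n/d^{q_\varepsilon}\to\infty$, one classifier $\hat g_p$, depending only on $(a,b,\varepsilon)$, has limiting error at most $\Phi(-\sqrt{1-\varepsilon}\,\Delta)$ in every model satisfying (C-1) and (C-2).
2. If $n/d^{q_\varepsilon}\to0$, some model satisfying (C-1)–(C-3) has $\liminf\mathrm{Err}^*>\Phi(-\sqrt{1-\varepsilon}\,\Delta)$.

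For large $\kappa$ and small $\varepsilon$, the exponent is about $\frac14\sqrt\kappa\log(4/\varepsilon)$. For $\kappa=100$, a guarantee of $90\%$ of the squared Mahalanobis distance requires order $d^{10}$ observations. With one CG step the guaranteed fraction is $4\kappa/(1+\kappa)^2$, the Kantorovich ratio that Bickel and Levina (2004) found for the independence rule.

## 4 Application to Local Radial Logistic Regression

LRLR turns out to behave like a cumulant classifier whose polynomial is fixed by $\nu$. Define
$$\tau(\lambda)=\frac12\int\Big\{\frac s{1+\lambda s}+\frac s{(1+\lambda s)^2}\Big\}d\nu(s).$$
Since $\tau(0)=\nu_1$ and $\tau'(0)=-\omega$, the function $\Lambda(z)=\tau^{-1}(\nu_1z^{2/\gamma})$ is holomorphic near $z=1$, with $\Lambda(1)=0$. Put
$$p^{\rm L}(s)=\sum_{j=1}^q\frac{(-1)^j}{j!}\,\frac{\partial^j}{\partial z^j}\,\frac{\Lambda(z)}{1+s\Lambda(z)}\bigg|_{z=1}.\tag{6}$$
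Expanding in powers of $\Lambda$ shows that $p^{\rm L}\in\mathcal P_q$ and
$$|p^{\rm L}_{q-1}|=|\Lambda'(1)|^q=\{2\nu_1/(\gamma\omega)\}^q.\tag{7}$$

**Theorem 2.** Assume (C-1) and (C-2). Let $n\to\infty$ and $n/d^q\to\alpha\in[0,\infty]$. If $\alpha=\infty$, assume also $\int(p^{\rm L})^2d\rho>0$. The error of the LRLR classifier (1) converges to $1/2$ if $\alpha=0$, and to $\Phi(-\Delta_{q,\alpha}(p^{\rm L}))$ otherwise.

The proof is in Appendix B.2. The weight exponent $\beta$ does not affect the limit. There is no upper restriction on $n$, so further data cannot repair a poor $p^{\rm L}$.

**Corollary 3.** Assume (C-1)–(C-3), and let $n/d^q\to\alpha\in(0,\infty]$.

1. LRLR of degree $q=1$ attains $\lim\mathrm{Err}^*$ whenever $n/d^2\to0$.
2. LRLR with $q=2$ and $\gamma=1$ has limiting error greater than $1/2$ whenever
$$\lim\frac{m^\top\Sigma m}{\|m\|_2^2}>s_*:=\frac{3\nu_2}{8\nu_1}+\frac{4\nu_3}{3\nu_2}.$$

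**Example 1.** Let $\Sigma=\operatorname{diag}(2,1,\dots,1)$ and $m=(m_1,0,\dots,0)$ with $m_1\neq0$ fixed. Take $\gamma=1$ and $n/d^q\to\infty$. For $q=1$ and all large odd $q$, LRLR attains the Bayes error $\Phi(-\Delta)$. For $q=2$ and all large even $q$, its error tends to $1-\Phi(-\Delta)$.

This does not conflict with the theorem of Cao et al., in which $d$ is fixed and a cutoff radius shrinks to zero.

## 5 Conclusion

For Gaussian classes, the labelled distances to a query are worth one CG step per factor $d$ of sample size. Cumulants extract all of this information. LRLR needs the same order of sample size, and from degree two on its extrapolation can reverse the decision. A distance $\|M(x-x')\|_2$ replaces $(m,\Sigma)$ by $(Mm,M\Sigma M^\top)$, so in this setting metric learning acts as preconditioning.

The results are asymptotic with $q$ fixed, and no numerical experiments are reported. They do not cover non-Gaussian classes, dynamic time warping distances, or rules that also use distances between training points.

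## Appendix A: Laplace Transform of the Radial Distance

Let $P_x$ be the law of $(T,y)$ for a fixed query $x$. Let $\varphi_{x,y}$ be the density of $T$ given $y$, which is positive on $(0,\infty)$. Given $X_*=x$, the radial data are equivalent to a sample from $P_x^n$.

In the eigenbasis, for $\operatorname{Re}\lambda>-1/b$, the function in (4) is
$$K_{x,y}(\lambda)=-\frac12\sum_{i=1}^d\Big\{\log(1+\lambda s_i)+\frac{\lambda(x_i-ym_i)^2}{1+\lambda s_i}\Big\}.$$
With $Q_j(x)=x^\top\Sigma^jx$, it follows that near zero
$$A_x(\lambda)-A_{x'}(\lambda)=-\frac12\sum_{j\ge0}(-1)^j\lambda^{j+1}\{Q_j(x)-Q_j(x')\}.\tag{8}$$

**Regular queries.** Put $\bar Q_j=d^{-1/2}(Q_j-\operatorname{tr}\Sigma^{j+1})$ and
$$B(x)=\sum_{j\ge0}(2b)^{-j}\{|u_j(x)|+|\bar Q_j(x)|\}.$$
Both $\mathbb E|u_j(X_*)|$ and $\mathbb E|\bar Q_j(X_*)|$ are at most $Cb^j$, so $B(X_*)$ is tight.

Call a deterministic sequence $x=x^{(d)}$ *regular* if $B(x)$ is bounded. A convergence that holds along every regular sequence is uniform on each set $\{B\le M\}$, and therefore holds in probability at $x=X_*$. In particular, a statistic with the same limit law along all regular sequences is asymptotically independent of $(X_*,Y_*)$. Below, constants $c,C>0$ may depend on the bound for $B$.

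For regular $x$, uniformly on $|\lambda|\le1/(2b)$,
$$|G_x(\lambda)|\le C|\lambda|,\qquad \frac{A_x(\lambda)}d\to\mathcal A(\lambda):=-\frac12\int\Big\{\log(1+\lambda s)+\frac{\lambda s}{1+\lambda s}\Big\}d\nu.\tag{9}$$
Here $-\mathcal A'=\tau$ and $\mathcal A''(0)=\omega$.

Let $\bar t_x=-A_x'(0)$ and $S=(T-\bar t_x)/\sqrt{\omega d}$. By (9), the moment generating function of $S$ given $y$ converges to that of $N(0,1)$, and hence so do all its moments. Also $K_{x,y}(\lambda)+\lambda\bar t_x\le C(1+d\lambda^2)$ for small real $\lambda$. Chernoff's bound then gives
$$P_x(|S|>v)\le Ce^{-cv^2}\qquad(0\le v\le\sqrt d).\tag{10}$$

**Inversion at a saddle point.** We use the classical method of Daniels (1954). Fix $\delta<1/(4b)$ such that $|\mathcal A''-\omega|\le\omega/4$ on $|\lambda|\le2\delta$. For large $d$, we have $|A_x''/d-\omega|\le\omega/2$ on that disc.

By the contraction principle, $-A_x'/d$ has a holomorphic inverse $\zeta_x$ on
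$$\mathbb D=\{t:|t-\nu_1|<\omega\delta/4\},$$
with $|\zeta_x|<\delta$. It is real on the real axis and converges uniformly to $\tau^{-1}$.

For real $|\zeta|\le\delta$, Fourier inversion of the tilted density gives
$$\varphi_{x,y}(t)=\frac1{2\pi}\int_{\mathbb R}e^{K_{x,y}(\zeta+\mathrm i\xi)+(\zeta+\mathrm i\xi)t}\,d\xi,\qquad \big|e^{K_{x,y}(\zeta+\mathrm i\xi)-K_{x,y}(\zeta)}\big|\le(1+c\xi^2)^{-d/4}.\tag{11}$$
The bound comes from the logarithmic terms of $K_{x,y}$. The other terms contribute a factor of modulus at most one, because $\operatorname{Re}\{\lambda/(1+\lambda s)\}\ge\zeta/(1+\zeta s)$ for $\lambda=\zeta+\mathrm i\xi$.

## Appendix B: Proofs

The proofs of the theorems use Propositions 1–3, which are stated and proved in Appendix B.3.

### B.1 Proof of Theorem 1

**Step 1: Error of the cumulant classifier.** This step uses only (C-1), (C-2) and $n/d^q\to\alpha\in(0,\infty]$.

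Fix a regular $x$. The $j$-th cumulant of $T$ given $y$ is $(-1)^jK_{x,y}^{(j)}(0)$. By (5), the population version of $\hat u_j$ is therefore exactly $u_j(x)$.

The $j$-th cumulant of $S$ is a fixed polynomial in its first $j$ moments, and all moments converge to those of $N(0,1)$. At $N(0,1)$ the influence function of this cumulant is $H_j$. Indeed, the influence function of $\log\mathbb Ee^{\theta S}$ is
$$e^{\theta S-\theta^2/2}-1=\sum_{j\ge1}H_j(S)\theta^j/j!.$$
Lyapunov's central limit theorem and the delta method now give asymptotic variance $j!$ for the empirical cumulant of $S$.

The two classes are independent given the labels, and each has size $n/2+o_P(n)$. Rescaling from $S$ to $T$ yields
$$\sqrt{n/d^j}\,\{\hat u_{j-1}-u_{j-1}(x)\}\Rightarrow N(0,\omega^j/j!).$$
For $j<q$ the estimation error tends to zero. Thus $\sum_jp_j\hat u_j$ equals $m^\top p(\Sigma)X_*$ plus an asymptotically independent centered normal error of variance $p_{q-1}^2\omega^q/(q!\alpha)$. Since
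$$y_*\,m^\top p(\Sigma)X_*\Rightarrow N\Big(\int p\,d\rho,\int sp^2\,d\rho\Big),$$
we obtain
$$\mathrm{Err}(\hat g_p)\to\Phi(-\Delta_{q,\alpha}(p)).\tag{12}$$

**Step 2: Reduction of the lower bound.** Cauchy–Schwarz gives $\Delta_{q,\alpha}\le\Delta$. If $|\operatorname{supp}\rho|<q$, some $p$ of degree less than $q-1$ equals $1/s$ on the support. Then $\Delta_{q,\alpha}=\Delta$, and the Bayes error is the required lower bound.

It also suffices to treat finite $\alpha$. Suppose that case is proved, and let $q\ge0$ and $n=o(d^{q+1})$. Since $\mathrm{Err}^*$ is nonincreasing in $n$,
$$\liminf\mathrm{Err}^*\ge\Phi(-\Delta_{q+1,\alpha'})\quad\text{for every }\alpha'>0.$$
We claim that $\Delta_{q+1,\alpha'}\to\Delta_q$ as $\alpha'\to0$. If $|\operatorname{supp}\rho|\le q$, both equal $\Delta$. Otherwise, write
$$\Delta_{q+1,\alpha'}^2=\max_{p\in\mathcal P_{q+1}}\Big\{\int(2p-sp^2)\,d\rho-\frac{\omega^{q+1}p_q^2}{(q+1)!\,\alpha'}\Big\}.$$
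The form $\int sp^2d\rho$ is positive definite, so the maximizers stay bounded and have $p_q\to0$. This proves the claim, and so
$$n=o(d^{q+1})\ \Longrightarrow\ \liminf\mathrm{Err}^*\ge\Phi(-\Delta_q).\tag{13}$$
This covers both $\alpha=\infty$ and $n=o(d)$.

From now on, let $0<\alpha<\infty$ and $|\operatorname{supp}\rho|\ge q$. Put $\mathcal I=\alpha\,q!/\omega^q$.

**Step 3: A reference query.** Let $k=\min(q+1,|\operatorname{supp}\nu|)$. By (C-3), $k\in\{q,q+1\}$. Define
$$U=(u_0,\dots,u_{q-2})(X_*),\qquad W=\big(U,\bar Q_0(X_*),\dots,\bar Q_{k-1}(X_*)\big).$$
Draw $X'$ from the conditional law of $X_*$ given $W$, conditionally independently of $(X_*,Y_*)$. Then $X'$ has the law of $X_*$ and the same value of $W$. Put $u=u_{q-1}(X_*)$ and $u'=u_{q-1}(X')$.

We claim that
$$Q_q(X_*)-Q_q(X')=o_P(\sqrt d).\tag{14}$$
If $k=q+1$, the difference is zero. If $k=q$, let $\pi$ be the monic polynomial of degree $q$ that vanishes on $\operatorname{supp}\nu$. The difference then equals $X_*^\top\pi(\Sigma)X_*-X'^\top\pi(\Sigma)X'$. The two terms have equal means, and each has variance $2\operatorname{tr}\{\Sigma^2\pi(\Sigma)^2\}+O(1)=o(d)$. This proves (14).

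Let $\mathbb Q$ be the law under which $(X_*,Y_*,X')$ is as above but the radial data are drawn from $P_{X'}^n$. With $L=dP_{X_*}^n/dP_{X'}^n$, every radial classifier satisfies
$$\mathrm{Err}(\hat g)=\mathbb E_{\mathbb Q}[L\,\mathbb 1(\hat g\ne Y_*)].$$
By (14) and the tightness of $B$, Proposition 2 applies to the pair $(X_*,X')$. Under $\mathbb Q$ it gives
$$\log L=\log L^0(u-u',Z)+o_P(1),\qquad L^0(h,z):=\frac{\phi(z-\sqrt{\mathcal I}\,h)}{\phi(z)}.$$
Here $Z$ depends only on $X'$ and the data. It is asymptotically $N(0,1)$ and asymptotically independent of $(U,u')$. For each fixed $M$, and uniformly in $\hat g$, it follows that
$$\mathrm{Err}(\hat g)\ge\mathbb E_{\mathbb Q}\big[\min\{L^0(u-u',Z),M\}\,\mathbb 1(\hat g\ne Y_*)\big]-o(1).\tag{15}$$

**Step 4: Passage to a Gaussian problem.** Consider the limit model in which $y_*$ is a fair sign and
$$(U,u)\mid y_*\sim N(y_*\mathbf m,\Gamma),\qquad \mathbf m_j=\int s^jd\rho,\quad\Gamma_{jl}=\int s^{j+l+1}d\rho\quad(0\le j,l<q).$$
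Let $\Pi(y,du\mid U)$ be the conditional law of $(y_*,u)$ given $U$ in this model.

Under $\mathbb Q$, the pair $(y_*,u)$ is conditionally independent of $X'$ and the data, given $W$. The expected total variation distance between two conditional laws is at most twice the distance between the joint laws. So Proposition 3 shows that the conditional law of $(y_*,u)$ given $W$ differs from $\Pi(\cdot\mid U)$ by $o(1)$ in expected total variation.

Conditioning on $X'$ and the data in (15) now gives
$$\mathrm{Err}^*\ge\mathbb E_{\mathbb Q}\min_{y=\pm1}\int\min\{L^0(u-u',Z),M\}\,\Pi(y,du\mid U)-o(1).$$
The expression inside the expectation is a bounded continuous function of $(U,u',Z)$. Let $d\to\infty$, and then let $M\to\infty$ by monotone convergence. We obtain
$$\liminf\mathrm{Err}^*\ge\mathbb E\int_{\mathbb R}\min_y\int\phi\big(z-\sqrt{\mathcal I}(u-u')\big)\,\Pi(y,du\mid U)\,dz.$$

A shift of $z$ removes $u'$. The right side is therefore the Bayes error for predicting $y_*$ from $(U,u+\mathcal I^{-1/2}N)$ in the limit model, where $N$ is independent standard normal noise. Given $y_*$, this vector is $N(y_*\mathbf m,\Gamma+\mathcal I^{-1}ee^\top)$, with $e$ the last coordinate vector. Finally,
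$$\mathbf m^\top(\Gamma+\mathcal I^{-1}ee^\top)^{-1}\mathbf m=\max_{p\in\mathcal P_q}\frac{(\int p\,d\rho)^2}{\int sp^2d\rho+p_{q-1}^2/\mathcal I}=\Delta_{q,\alpha}^2.$$
Hence this Bayes error is $\Phi(-\Delta_{q,\alpha})$, which matches (12). ∎

### B.2 Proof of Theorem 2

Fix a regular $x$, and put
$$z=(T/\bar t_x)^{\gamma/2},\qquad V=\sqrt d\,(z-1)/c_\gamma,\qquad c_\gamma=\gamma\sqrt\omega/(2\nu_1).$$
The functions fitted in (1) are the polynomials in $z$ of degree at most $q$, and $r=0$ corresponds to $z=0$. We have $|V|\le C|S|$ and $V-S\to0$ in probability. So all moments of $V$ converge to those of $N(0,1)$.

Rescale the weights to $w=(T/\bar t_x)^{-\beta/2}$. Then $w\to1$ in probability. Each moment of $w$ is bounded for large $d$, because $T$ stochastically dominates $a\chi_d^2/2$.

**Step 1: Polynomial approximation of the log-odds.** We have $P_x(Y=1\mid T)=\sigma(\ell)$, where $\ell=\log(\varphi_{x,1}/\varphi_{x,-1})(T)$.

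With $F_x$ from Proposition 1, the function $\tilde F(z)=F_x(\bar t_xz^{2/\gamma}/d)$ is holomorphic on a fixed disc around $1$. On that disc, $\tilde F-2G_x\circ\Lambda\to0$ uniformly.

Let $\ell^\circ$ be the Taylor polynomial of $\tilde F$ of degree $q$ at $z=1$. By Cauchy's estimates its coefficients are bounded. By (4) and (6),
$$\ell^\circ(1)\to0,\qquad \ell^\circ(0)=2m^\top p^{\rm L}(\Sigma)x+o(1).\tag{16}$$
For $z$ in a smaller fixed interval around $1$,
$$|\ell-\ell^\circ(z)|\le Cd^{-(q+1)/2}|V|^{q+1}+Ce^{-cd}.$$
By (10), $z$ leaves this interval with probability $O(e^{-cd})$. Hence
$$\|\sigma(\ell)-\sigma(\ell^\circ)\|_{L^2(P_x)}=O(d^{-(q+1)/2}).\tag{17}$$

**Step 2: Sampling error.** Write the fitted polynomials as $\langle\vartheta,\mathbf H(V)\rangle$, where $\mathbf H=(H_j/\sqrt{j!})_{j=0}^q$. The coefficient vector $\vartheta^\circ$ of $\ell^\circ$ tends to zero, by Step 1 and $z-1=c_\gamma V/\sqrt d$.

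The gradient of the averaged loss at $\vartheta^\circ$ is
$$\nabla=\frac1n\sum_iw_i\{\sigma(\ell^\circ(z_i))-Y_i\}\,\mathbf H(V_i).$$
Its mean is $O(d^{-(q+1)/2})$ by (17). The summands have bounded fourth moments and covariance tending to $I/4$. Thus $\sqrt n(\nabla-\mathbb E\nabla)\Rightarrow N(0,I/4)$.

The Hessian at $\vartheta=0$ tends to $I/4$ in probability, and the Hessian is Lipschitz in $\vartheta$ with a constant of order $O_P(1)$. By convexity, a unique minimizer $\hat\vartheta$ exists with probability tending to one, and $\hat\vartheta-\vartheta^\circ=-(4I+o_P(1))\nabla$. Therefore
$$\hat\vartheta-\vartheta^\circ=2n^{-1/2}\mathbf N_d+O_P(d^{-(q+1)/2}),\qquad\mathbf N_d\Rightarrow N(0,I).$$

**Step 3: Extrapolation.** At $r=0$ we have $V=-\sqrt d/c_\gamma$. There, the last coordinate of $\mathbf H$ is $(-\sqrt d/c_\gamma)^q(1+o(1))/\sqrt{q!}$, and the other coordinates are $o(d^{q/2})$. By (7), $c_\gamma^{-q}=|p^{\rm L}_{q-1}|\,\omega^{q/2}$. Together with (16), this gives
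$$\tfrac12\hat f(0)=m^\top p^{\rm L}(\Sigma)x+|p^{\rm L}_{q-1}|\sqrt{\frac{\omega^qd^q}{q!\,n}}\;N_d+o_P(1),\qquad N_d\Rightarrow N(0,1).$$
For $\alpha>0$, the argument leading to (12) finishes the proof. For $\alpha=0$, the noise term dominates and is asymptotically independent of $Y_*$, so the error tends to $1/2$. ∎

### B.3 Supporting Propositions

**Proposition 1.** For regular $x$ and large $d$, there is a holomorphic function $F_x$ on $\mathbb D$, real on the real axis, such that $\sup_{\mathbb D}|F_x-2G_x\circ\tau^{-1}|\to0$ and
$$\log\frac{\varphi_{x,1}(td)}{\varphi_{x,-1}(td)}=F_x(t)+O(e^{-cd})\quad\text{uniformly for real }t\in\mathbb D.$$

*Proof.* For complex $|\zeta|\le\delta$, put
$$J_y(\zeta)=\int_{|v|\le\delta\sqrt d}\exp\Big\{A_x\big(\zeta+\tfrac{\mathrm iv}{\sqrt d}\big)-A_x(\zeta)-\tfrac{\mathrm iv}{\sqrt d}A_x'(\zeta)+yG_x\big(\zeta+\tfrac{\mathrm iv}{\sqrt d}\big)\Big\}dv.$$
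This is holomorphic in $\zeta$, and real for real $\zeta$. The three terms involving $A_x$ sum to
$$-v^2\int_0^1(1-\theta)\,d^{-1}A_x''\big(\zeta+\mathrm i\theta v/\sqrt d\big)\,d\theta,$$
whose real part is at most $-\omega v^2/4$. By (9) and dominated convergence, uniformly in $\zeta$,
$$J_y(\zeta)=e^{yG_x(\zeta)}\sqrt{2\pi/\mathcal A''(\zeta)}+o(1).$$

Now let $t\in\mathbb D$ be real and $\zeta=\zeta_x(t)$. The range $|\xi|>\delta$ in (11) is exponentially small, so
$$\varphi_{x,y}(td)=\frac{e^{A_x(\zeta)+\zeta td}}{2\pi\sqrt d}\{J_y(\zeta)+O(e^{-cd})\}.$$
Take $F_x=\{2G_x+\log(e^{-2G_x}J_1/J_{-1})\}\circ\zeta_x$, with the principal logarithm. Its argument tends uniformly to one, and the assertions follow. ∎

The next result is a local asymptotic normality expansion in the sense of Le Cam (see van der Vaart, 1998, Chapter 7), with the query as the parameter.

**Proposition 2.** Let $n/d^q\to\alpha\in(0,\infty)$ and $\mathcal I=\alpha q!/\omega^q$. Let $x,x'$ be regular, and suppose that

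- $u_j(x)=u_j(x')$ for $j\le q-2$;
- $Q_j(x)=Q_j(x')$ for $j\le q-1$;
- $Q_q(x)-Q_q(x')=o(\sqrt d)$.

Put $h=u_{q-1}(x)-u_{q-1}(x')$. Then, under $P_{x'}^n$,
$$\log\frac{dP_x^n}{dP_{x'}^n}=h\sqrt{\mathcal I}\,Z-\frac{h^2\mathcal I}2+o_P(1),$$
where
$$Z=-\frac1{\sqrt{n\,q!}}\sum_{i=1}^n\{y_iH_q(S_i)-\mathbb E_{x'}\,yH_q(S)\}\Rightarrow N(0,1).$$

*Proof.* Since $Q_0(x)=Q_0(x')$, we have $\bar t_x=\bar t_{x'}$, so $S$ is the same variable for both queries. The limit of $Z$ follows from the convergence of moments and Lyapunov's theorem.

Put $D=K_{x,y}-K_{x',y}$. By (5) and (8),
$$D(\lambda)=y(-1)^{q-1}h\lambda^q+o(\sqrt d)\,|\lambda|^{q+1}+O(\sqrt d\,|\lambda|^{q+2}).$$
Hence, uniformly for complex $|\theta|\le C\log d$,
$$d^{q/2}D(\theta/\sqrt d)=y(-1)^{q-1}h\theta^q+o(1)(1+|\theta|)^{q+2}.\tag{18}$$

Consider values $T=t$ with $|S|\le\log d$, and let $\zeta=\zeta_{x'}(t/d)$. Then $\sqrt d\,\zeta=-(1+o(1))S/\sqrt\omega$ uniformly. By (11),
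$$\frac{\varphi_{x,y}(t)}{\varphi_{x',y}(t)}-1=\frac{\int\psi(v)\{e^{D(\zeta+\mathrm iv/\sqrt d)}-1\}\,dv}{\int\psi(v)\,dv},$$
where
$$\psi(v)=\exp\{K_{x',y}(\zeta+\mathrm iv/\sqrt d)-K_{x',y}(\zeta)+\mathrm ivt/\sqrt d\}.$$
For each $v$, Taylor's formula gives $\psi(v)\to e^{-\omega v^2/2}$ uniformly in $t$.

Applying the bound in (11) to both queries shows that $|\psi|$ and $|\psi e^D|$ are at most $C(1+cv^2/d)^{-d/4}$. So the range $|v|>\log d$ contributes $O(e^{-c\log^2d})$. On the remaining range, (18) gives $e^D-1=(1+o(1))D$. Dominated convergence and the identity $\mathbb E(-S+\mathrm iN)^q=(-1)^qH_q(S)$, with $S$ held fixed, now yield
$$d^{q/2}\Big\{\frac{\varphi_{x,y}(t)}{\varphi_{x',y}(t)}-1\Big\}=-yh\,\omega^{-q/2}H_q(S)+o(1)(1+|S|)^{q+2},\tag{19}$$
uniformly on $|S|\le\log d$.

Let $\chi_i$ be the likelihood ratio of observation $i$ minus one, multiplied by $\mathbb 1(|S_i|\le\log d)$. By (10) and $n=O(d^q)$, all these indicators equal one with probability tending to one. Also by (10),
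$$\mathbb E_{x'}\chi_i=P_x(|S|\le\log d)-P_{x'}(|S|\le\log d)=o(1/n).$$
By (19), $\max_i|\chi_i|\to0$, and
$$\sqrt n\,\chi_i+\sqrt\alpha\,h\,\omega^{-q/2}y_iH_q(S_i)\to0\quad\text{in }L^2.$$
Consequently $\sum_i\chi_i=h\sqrt{\mathcal I}Z+o_P(1)$ and $\sum_i\chi_i^2=h^2\mathcal I+o_P(1)$. Expanding $\sum_i\log(1+\chi_i)$ proves the claim. ∎

Convergence in total variation for Gaussian polynomials is treated in general by Nourdin, Nualart and Poly (2013). The case that we need has a short direct proof.

**Proposition 3.** Let $q\le|\operatorname{supp}\rho|$ and $k\le|\operatorname{supp}\nu|$. Given $y_*=y$, the vector
$$(u_0,\dots,u_{q-1},\bar Q_0,\dots,\bar Q_{k-1})(X_*)$$
converges in total variation to $N(y\mathbf m,\Gamma)\otimes N(0,\Gamma')$. Here $\mathbf m$ and $\Gamma$ are as in Appendix B.1, and $\Gamma'_{jl}=2\nu_{j+l+2}$.

*Proof.* Identify the argument of the characteristic function with a pair $(\pi_1,\pi_2)\in\mathcal P_q\times\mathcal P_k$, and write $|\pi_1|,|\pi_2|$ for the Euclidean norms of the coefficients. The corresponding linear combination is
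$$y\,m^\top\pi_1(\Sigma)m+d^{-1/2}m^\top\pi_2(\Sigma)m+\sum_i\{l_iN_i+\epsilon_i(N_i^2-1)\},$$
where the $N_i$ are independent standard normal variables and
$$l_i=\sqrt{s_i}\,m_i\{\pi_1(s_i)+2yd^{-1/2}\pi_2(s_i)\},\qquad\epsilon_i=d^{-1/2}s_i\pi_2(s_i).$$
The characteristic function of the $i$-th summand at $1$ is
$$e^{-\mathrm i\epsilon_i}(1-2\mathrm i\epsilon_i)^{-1/2}\exp\{-l_i^2/(2-4\mathrm i\epsilon_i)\}.$$
Multiplying these and using (C-2) gives pointwise convergence to the stated Gaussian limit. The modulus of the product is
$$\prod_i(1+4\epsilon_i^2)^{-1/4}\exp\Big\{-\frac12\sum_i\frac{l_i^2}{1+4\epsilon_i^2}\Big\}.$$

The support assumptions make $\Gamma$ and $\Gamma'$ positive definite. So for large $d$,
$$\sum_i\epsilon_i^2\ge c|\pi_2|^2,\qquad\max_i\epsilon_i^2\le C|\pi_2|^2/d,\qquad\sum_il_i^2\ge c|\pi_1|^2-C|\pi_2|^2/d.$$
The first two bounds force $\epsilon_i^2\ge c|\pi_2|^2/d$ for at least $cd$ indices, after decreasing $c$. Hence, for $d\ge d_0$, the modulus is at most
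$$C(1+c|\pi_2|^2/d_0)^{-cd_0}\exp\{-c|\pi_1|^2/(1+|\pi_2|^2)\}.$$
This bound is integrable when $d_0$ is large. By Fourier inversion and dominated convergence, the densities converge pointwise. Scheffé's lemma completes the proof. ∎

### B.4 Proofs of the Corollaries and Example 1

**Corollary 1.** By the equality case of Cauchy–Schwarz, $\Delta_{q,\alpha}=\Delta$ requires some $p\in\mathcal P_q$ with $1-sp(s)=0$ on $\operatorname{supp}\rho$. For finite $\alpha$ it also requires $p_{q-1}=0$. These conditions are clearly sufficient.

Counting zeros gives $\Delta_{k,\alpha}<\Delta_k=\Delta$ for finite $\alpha$ in case 1. In case 2 it gives $\Delta_q<\Delta$ for every $q$, while $\Delta_q\to\Delta$ by (2) and the Weierstrass theorem.

Sufficiency now follows from (12). Necessity follows from Theorem 1 and the monotonicity of $\mathrm{Err}^*$ in $n$, applied along a subsequence on which $n$ is bounded by a multiple of $d^k$ in case 1, or by a power of $d$ in case 2. ∎

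**Corollary 2.** We use the classical Chebyshev bound for CG and its sharpness (Greenbaum, 1979), and include the argument. Let $\mathsf T_q$ be the Chebyshev polynomial, and put
$$C_q=\mathsf T_q\Big(\frac{b+a}{b-a}\Big)=\cosh\Big(q\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$
Then $q_\varepsilon$ is the least $q$ with $C_q^{-2}\le\varepsilon$.

For part 1, take $q=q_\varepsilon$ and define $p$ by
$$1-sp(s)=\mathsf T_q\Big(\frac{b+a-2s}{b-a}\Big)\Big/C_q.$$
Then $p>0$ on $[a,b]$, and
$$\Delta_{q,\infty}(p)^2\ge\int(2p-sp^2)\,d\rho\ge(1-C_q^{-2})\Delta^2.$$
Now apply (12).

For part 2, take $q=q_\varepsilon-1$. If $q=0$, the claim follows from (13). Otherwise, let $t_0,\dots,t_q$ be the extremal points of the shifted Chebyshev polynomial in $[a,b]$, with Lagrange basis $\mathsf l_0,\dots,\mathsf l_q$. Both $\mathsf l_j(0)$ and the Chebyshev values alternate in sign, so $\sum_j|\mathsf l_j(0)|=C_q$.

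Choose a model with $\nu$ uniform on these points and $\rho(\{t_j\})=t_j|\mathsf l_j(0)|$. Then $\Delta^2=C_q$. Every polynomial $\pi$ of degree at most $q$ with $\pi(0)=1$ satisfies
$$1=\Big(\sum_j\mathsf l_j(0)\pi(t_j)\Big)^2\le C_q\int\pi^2s^{-1}\,d\rho.$$
By (2), $1-\Delta_q^2/\Delta^2\ge C_q^{-2}>\varepsilon$. Now apply (13). ∎

**Corollary 3.** For $q=1$, the polynomial $p^{\rm L}=2\nu_1/(\gamma\omega)$ is a positive constant, so it maximizes (3).

For $q=2$ and $\gamma=1$, put $z=1-v$. Inverting $\tau(\lambda)=\nu_1-\omega\lambda+2\nu_3\lambda^2+O(\lambda^3)$ gives
$$\Lambda=\frac{\nu_1}\omega(2v-v^2)+\frac{8\nu_1^2\nu_3}{\omega^3}v^2+O(v^3).$$
Substitute this into $\Lambda-s\Lambda^2$, keep the terms up to $v^2$, and set $v=1$. The result is
$$p^{\rm L}(s)=\frac{4\nu_1^2}{\omega^2}(s_*-s).$$
The stated condition is exactly $\int p^{\rm L}d\rho<0$, and Theorem 2 applies. ∎

**Example 1.** Here $\nu=\delta_1$ and $\rho=m_1^2\delta_2$. So $\Delta_{q,\infty}(p^{\rm L})=\pm\Delta$, with the sign of $p^{\rm L}(2)$. For $q=1$ this sign is positive. For $q=2$ it is negative, because $s_*=41/24<2$.

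For general $q$, solving $\tau(\Lambda)=(1-v)^2$ gives
$$\frac\Lambda{1+2\Lambda}=\frac{3-R(v)}{5-R(v)},\qquad R(v)=\sqrt{1+8(1-v)^2}.$$
This function is meromorphic on $|v|<\sqrt{9/8}$ and equals $1/2$ at $v=1$. Its only pole there is a simple pole at $v_0=1-\sqrt3$, with principal part $\frac5{4\sqrt3}(v_0-v)^{-1}$.

The number $p^{\rm L}(2)$ is the partial sum of degree $q$ of its Taylor series, evaluated at $v=1$. After the principal part is subtracted, the series converges at $v=1$. Summing the geometric series of the principal part gives
$$p^{\rm L}(2)=\tfrac12+\tfrac5{12}(1-\sqrt3)^{-q-1}+o(1)\qquad(q\to\infty).$$
Since $-1<1-\sqrt3<0$, this is positive for large odd $q$ and negative for large even $q$. ∎
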